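# Which invariant distribution does a decreasing step scheme compute? The Euler and Milstein schemes at an invariant hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted empirical measures of decreasing step schemes for a diffusion in $\mathbb R^d$, $d\ge2$, which has an ergodic distribution on each side of a repelling invariant hypersurface. The diffusion never crosses the hypersurface. We show that a scheme crosses it infinitely often if and only if $\sum_n\gamma_n^{1+\kappa\theta}=\infty$, where $\theta$ is the zero of a moment Lyapunov function. Here $\kappa=1/2$ for the Euler scheme and, under an explicit non-degeneracy condition, $\kappa=1$ for the Milstein scheme with or without Lévy areas. For polynomial steps, the empirical measures converge to an ergodic distribution, converge to a deterministic mixture which we identify, or fail to converge and obey a Beta limit law. On one and the same equation, the two schemes can have different deterministic limits.

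## 1 Introduction

This paper concerns the recursive computation of invariant distributions for a Brownian diffusion which has several of them. The algorithm is due to Lamberton and Pagès [14]. One simulates a single path $(\overline X_n)$ of a scheme with steps $\gamma_n\downarrow0$ and forms
$$\nu^\gamma_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\delta_{\overline X_{k-1}},\qquad \Gamma_n=\sum_{k=1}^n\gamma_k .$$

Pagès and Rey turned this into an abstract method in [16] and applied it to the Milstein scheme in [17]. Two features of [17, Theorem 3.1] motivate our question. First, it does not assume uniqueness: it asserts that, almost surely, all limit points of $(\nu_n^\gamma)$ are invariant. Second, it allows the iterated Brownian integrals to be replaced by any centered variables with enough moments. Zero is an admissible choice, so the theorem does not distinguish the Milstein scheme from the Euler scheme. We ask whether the Milstein correction affects *which* invariant distribution is computed.

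The closest work on this selection problem is that of Lemaire [15]. He considers the one-dimensional Euler scheme near a point where both coefficients vanish, and gives conditions under which the scheme jumps over this point only finitely often. In dimension one, with Lipschitz coefficients, such a jump requires an innovation of size $\gamma_n^{-1/2}$. With Gaussian innovations, every polynomial step therefore confines the scheme eventually.

In higher dimension, curvature changes this picture. We consider a compact invariant hypersurface $M$ which repels the diffusion and separates two ergodic distributions $\nu_-$ and $\nu_+$. There are $\theta>0$ and $\mathfrak m_\pm>0$ such that $\nu_\pm(\operatorname{dist}(\cdot,M)\le r)\sim\mathfrak m_\pm r^\theta$ as $r\to0$. For $\gamma_n=\gamma_1n^{-\alpha}$, $0<\alpha<1$, we find the critical exponents
$$\alpha_c=\frac2{2+\theta}\quad\text{(Euler)},\qquad\qquad \alpha_c=\frac1{1+\theta}\quad\text{(Milstein)}.$$

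- If $\alpha>\alpha_c$, the scheme settles on one side, and $\nu_n^\gamma$ converges to $\nu_-$ or to $\nu_+$.
- If $\alpha=\alpha_c$, every mixture of $\nu_-$ and $\nu_+$ is a limit point.
- If $\alpha<\alpha_c$, then $\nu_n^\gamma$ converges to a deterministic non-ergodic mixture, whatever the starting point.

For the Euler scheme, this mixture is the one which gives asymptotically equal masses to the two halves of a thin tube around $M$. For the Milstein scheme it can depend on $\sigma$ itself, and not only on the generator. The Milstein statements require a non-degeneracy condition at one point of $M$. We do not treat every case where this condition fails, but we give one in which $M$ acts as a one-way valve.

The mechanism is the following. A tangent step of length $\sqrt\gamma$ misses a curved surface by about $\gamma$. The symmetric part of the iterated integrals reduces this error to $\gamma^{3/2}$. Over a unit of time the errors add up to $\gamma^\kappa$, and the diffusion spends a fraction of order $\gamma^{\kappa\theta}$ of its time that close to $M$. The threshold is thus governed by the strong order $\kappa$, although both schemes have weak order one.

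Several ideas come from earlier work. Moment Lyapunov functions, and the use of their eigenfunctions as barriers, go back to Arnold [1] and to Baxendale and Stroock [2]. Freidlin and Koralov [6, 7] perturb diffusions with invariant surfaces by an independent elliptic noise of fixed size $\varepsilon$, and find transition times of order $\varepsilon^{-\theta}$. For repelling surfaces, Koralov and Liu [13] prove in that setting that the law converges to a mixture. Our perturbation is created by the scheme. It decreases along the path, it may be degenerate, biased and correlated with the driving noise, and our conclusions are almost sure. Lemma 2.1 is a tail estimate of the type of Kesten [12] and Goldie [10]. Beta limits at a critical rate are known for finite inhomogeneous Markov chains [3, 4].

Section 2 proves a general theorem for the schemes of [17] with symmetric innovations. Section 3 applies it to the Euler and Milstein schemes.

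## 2 Selection of an invariant distribution - A general approach

### 2.1 Presentation of the framework

#### 2.1.1 Notations

Let $d\ge2$, and let $\mathcal S$ be the set of smooth functions on $\mathbb R^d$ which are constant outside a compact set. The letters $c,C$ denote positive deterministic constants.

Let $M\subset\mathbb R^d$ be a smooth compact connected hypersurface without boundary. Its complement has a bounded component $D_-$ and an unbounded component $D_+$. Let $\pi$ be the nearest point projection on $M$. We fix $h\in\mathcal S$ with $|h|\le1$ and $\pm h>0$ on $D_\pm$, such that $h$ is the signed distance to $M$ on a thin tube $\mathcal T=\{|h|<r_0\}$. We also fix a smooth function $\vartheta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

A sequence is *Cesàro null* if its arithmetic means tend to $0$. We use the strong law in the following form: a square integrable martingale $\mathcal M$ satisfies $\mathcal M_n=o(\langle\mathcal M\rangle_n)+O(1)$ a.s. We also use the maximum principle, the interior Schauder estimates and Harnack's inequality for elliptic operators with smooth coefficients [8].

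#### 2.1.2 Assumptions on the diffusion

Let $b,\sigma_1,\dots,\sigma_m$ be smooth vector fields and put $\sigma_{ij}=(D\sigma_i)\sigma_j$. Let $A$ be the generator of
$$dX_t=b(X_t)\,dt+\sum_{i=1}^m\sigma_i(X_t)\,dW^i_t .$$
We assume mean reversion and invariance of $M$:
$$\mathcal R\ \equiv\quad \sigma_i,\ \sigma_{ij}\text{ are bounded},\quad |b(x)|\le C(1+|x|),\quad\langle b(x),x\rangle\le C-c|x|^2,$$
$$\mathcal I\ \equiv\quad Ah=0\ \text{ and }\ \langle\nabla h,\sigma_i\rangle=0\ \text{ on }M,\quad 1\le i\le m.$$
Then $a=Ah/h$ and $s_i=\langle\nabla h,\sigma_i\rangle/h$ are smooth with compact support, and
$$h(X_t)=h(X_0)\,\mathcal E_t,\qquad \mathcal E_t=\exp\Big(\int_0^t\big(a-\tfrac12|s|^2\big)(X_u)\,du+\int_0^t\langle s(X_u),dW_u\rangle\Big).$$
So $M$, $D_-$ and $D_+$ are invariant. We assume that the noise degenerates no more than $\mathcal I$ forces it to:
$$\mathcal E\ell\ \equiv\quad \sigma\sigma^*>0\text{ off }M,\ \text{ and for }y\in M\text{ the vectors }(\sigma_i(y),s_i(y))\text{ span }T_yM\times\mathbb R .$$
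The diffusion on $M$ is then elliptic and has a unique invariant distribution $\nu_0$. Finally, $M$ is repelling:
$$\mathcal Rep\ \equiv\quad\nu_0\big(a-\tfrac12|s|^2\big)>0 .$$
These four assumptions are in force throughout the paper.

Off $M$ we have $A(\psi|h|^{-p})=|h|^{-p}A_p\psi$, where
$$A_p\psi=A\psi-p\sum_is_i\langle\sigma_i,\nabla\psi\rangle+\Big(\frac{p(p+1)}2|s|^2-pa\Big)\psi .$$
The operator $A_p$ restricts to an elliptic operator on $M$. Let $\Lambda(p)$ be its principal eigenvalue and $\varphi_p>0$ an associated eigenfunction.

We recall some classical facts (see [1] and [6, Lemma 2.2]). The function $\Lambda(p)=\lim_tt^{-1}\log\mathbb E_y[\mathcal E_t^{-p}]$, $y\in M$, is smooth and convex. It satisfies $\Lambda(0)=0$ and $\Lambda'(0)=-\nu_0(a-|s|^2/2)<0$. Evaluating the eigenvalue equation at a minimum of $\varphi_p$ shows that $\Lambda(p)\to\infty$ as $p\to\infty$. Hence there is a unique $\theta>0$ such that
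$$\Lambda<0\text{ on }(0,\theta),\qquad\Lambda(\theta)=0,\qquad\Lambda>0\text{ on }(\theta,\infty).$$
We extend $\varphi_p$ to a positive element of $\mathcal S$ equal to $\varphi_p\circ\pi$ on $\mathcal T$. We write $\varphi=\varphi_\theta$ and $u_p=\varphi_p|h|^{-p}$. On $\mathbb R^d$,
$$A_p\varphi_p=\varphi_p\big(\Lambda(p)+O(|h|)\big),\qquad\text{so that}\qquad|Au_\theta|\le C|h|^{1-\theta}\ \text{ off }M. \tag{1}$$

#### 2.1.3 Construction of the random measures

Let $(U_n,\mathcal W_n)_{n\ge1}$ be independent copies of a pair $(U,\mathcal W)$. Here $U\sim\mathcal N(0,I_m)$, $\mathcal W$ is a centered $m\times m$ random matrix with moments of all orders, and $(-U,\mathcal W)$ has the law of $(U,\mathcal W)$. Starting from any $\overline X_0\in\mathbb R^d$, the scheme is $\overline X_n=\Phi_{\gamma_n}(\overline X_{n-1};U_n,\mathcal W_n)$, where
$$\Phi_\gamma(x;U,\mathcal W)=x+\sqrt\gamma\,\sigma(x)U+\gamma\big(b(x)+\Xi(x)\big),\qquad\Xi=\sum_{i,j}\sigma_{ij}\mathcal W^{ij}.$$
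Its pseudo-generator is $\widetilde A_\gamma f=\gamma^{-1}(\mathbb E[f\circ\Phi_\gamma]-f)$. The choice $\mathcal W=0$ gives the Euler scheme, and the normalized iterated integrals give the Milstein scheme. We put
$$\mathcal Z=\tfrac12\big(UU^*-I_m-\mathcal W-\mathcal W^*\big),\qquad\kappa=1\ \text{ if }\mathcal Z=0\text{ a.s.},\qquad\kappa=\tfrac12\ \text{ otherwise}.$$
The steps satisfy
$$\mathcal St\ \equiv\quad\gamma_n\downarrow0,\quad\Gamma_n\to\infty,\quad\gamma_n-\gamma_{n+1}=O(\gamma_n^{2+\delta})\text{ for some }\delta>0 .$$
This covers $\gamma_n=\gamma_1n^{-\alpha}$ for $0<\alpha<1$. Besides $\nu_n^\gamma$, we use the measures
$$\nu_n^\eta=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{\overline X_{k-1}},\qquad\eta_k=\gamma_k^{1+\kappa\theta},\qquad H_n=\sum_{k=1}^n\eta_k .$$

#### 2.1.4 The layer diffusion

Put $\tau=\sqrt\gamma$ and $\Delta\psi=\psi\circ\Phi_\gamma-\psi$. We write $\mathcal O(z)$ for a variable bounded by $Cz(1+|U|+|\mathcal W|)^C$, uniformly in $x\in\mathbb R^d$ and in small $\gamma$. For $\psi\in\mathcal S$,
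$$\Delta\psi=\tau P_1+\tau^2P_2+\tau^3P_3+\tau^4P_4+\mathcal O(\tau^5), \tag{2}$$
where the $P_k$ are polynomials in $(U,\mathcal W)$ whose coefficients are smooth with compact support. For bounded $x$ this is Taylor's formula. For large $x$ we have $|x+\gamma b(x)|\ge|x|/2$, so $\Delta\psi=0$ unless $|\tau\sigma U+\tau^2\Xi|\ge1$. Explicitly,
$$P_1=\langle\nabla\psi,\sigma U\rangle,\qquad P_2=\langle\nabla\psi,b+\Xi\rangle+\tfrac12D^2\psi(\sigma U)^{\otimes2},\qquad P_3=D^2\psi(\sigma U,b+\Xi)+\tfrac16D^3\psi(\sigma U)^{\otimes3}.$$
Thus $\mathbb E[P_2]=A\psi$, and $\mathbb E[P_3]=0$ because $P_3$ is odd in $U$.

Now take $\psi=h$. Differentiating $\langle\nabla h,\sigma_i\rangle=hs_i$ along $\sigma_j$ gives
$$\langle\nabla h,\sigma_{ij}\rangle=-D^2h(\sigma_i,\sigma_j)+h\big(s_is_j+\langle\nabla s_i,\sigma_j\rangle\big).$$
Hence $P_2=h\widetilde P+\sum_{i,j}D^2h(\sigma_i,\sigma_j)\mathcal Z^{ij}$, where $\widetilde P=\mathcal O(1)$ and $\mathbb E[\widetilde P]=a$. We define
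$$(N,N')=\Big(\sum_{i,j}D^2h(\sigma_i,\sigma_j)\mathcal Z^{ij},\ P_3\Big)\ \text{ if }\kappa=\tfrac12,\qquad(N,N')=(P_3,P_4)\ \text{ if }\kappa=1 .$$
In both cases $N$ is centered and
$$\Delta h=h\big(\tau\langle s,U\rangle+\tau^2\widetilde P\big)+\gamma^\kappa\big(\tau N+\tau^2N'+\mathcal O(\tau^3)\big). \tag{3}$$

Set $\mu=\mathbb E[N']$, $\ell=\mathbb E[NU]$ and $q=\|N-\langle\ell,U\rangle\|_{L^2}$. The functions $\mu,\ell,q^2$ are smooth, and $q$ is Lipschitz. Let $B$ be a real Brownian motion independent of $W$. The *layer diffusion* is the Markov process $(Y,R)$ on $M\times\mathbb R$ given by
$$\begin{aligned}dY&=b(Y)\,dt+\sigma(Y)\,dW,\\ dR&=\big(a(Y)R+\mu(Y)\big)dt+\langle Rs(Y)+\ell(Y),dW\rangle+q(Y)\,dB .\end{aligned} \tag{4}$$
It will describe $(\overline X,h(\overline X)/\gamma^\kappa)$ near $M$. Its semigroup $(\Pi_t)$ preserves bounded continuous functions. For each sign we introduce the assumption
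$$\mathrm{Leak}_\pm\ \equiv\quad\forall(y,r)\in M\times\mathbb R,\ \forall K>0,\qquad\mathbb P_{y,r}\big(\sup_t\,(\pm R_t)>K\big)>0 .$$

**Remark 2.1.** If $q\not\equiv0$ on $M$, then both $\mathrm{Leak}_+$ and $\mathrm{Leak}_-$ hold. Indeed, given $W$, the variable $R_1$ is Gaussian with variance $\mathcal E_1^2\int_0^1q(Y_t)^2\mathcal E_t^{-2}dt$. This variance is positive with positive probability, because $Y$ is elliptic and $M$ is connected.

### 2.2 Main result

Two propositions define the constants. The first one concerns the diffusion only.

**Proposition 2.1.** *The diffusion has a unique invariant distribution $\nu_\pm$ on $D_\pm$. It is equivalent to the Lebesgue measure on $D_\pm$, and $\nu_\pm(|h|^{-p})<\infty$ for $p<\theta$. The numbers $\mathcal J_\pm=\nu_\pm(Au_\theta)$ are positive. The limits $\mathfrak m_\pm=\lim_{r\to0}r^{-\theta}\nu_\pm(|h|\le r)$ exist in $(0,\infty)$, and $\mathfrak m_+/\mathfrak m_-=\mathcal J_+/\mathcal J_-$.*

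**Proposition 2.2.** *Assume $\mathrm{Leak}_+$ or $\mathrm{Leak}_-$. Then $|R_t|\to\infty$ a.s., and there are constants $c_\pm\ge0$ such that*
$$\lim_{r\to\pm\infty}|r|^\theta\,\mathbb P_{y,r}(R_t\to\mp\infty)=c_\pm\varphi(y).$$
*Moreover, $\mathrm{Leak}_+$ implies $c_->0$, and $\mathrm{Leak}_-$ implies $c_+>0$.*

We put $\lambda_\pm=c_\pm\mathcal J_\pm$, $\lambda=\lambda_++\lambda_-$ and
$$p_*=\frac{\lambda_-}{\lambda}=\frac{c_-\mathfrak m_-}{c_-\mathfrak m_-+c_+\mathfrak m_+},\qquad\nu_*=p_*\nu_++(1-p_*)\nu_- .$$
We write $[\nu_-,\nu_+]$ for the set of mixtures of $\nu_-$ and $\nu_+$. Convergence of measures is weak convergence.

**Theorem 2.1.** *Assume $\mathcal St$ and at least one of $\mathrm{Leak}_+$, $\mathrm{Leak}_-$.*

**A.** *Almost surely, $(\nu_n^\gamma)$ is tight and its limit points belong to $[\nu_-,\nu_+]$.*

**B.** *If $\sum_n\gamma_n^{1+\kappa\theta}<\infty$, then a.s. the scheme eventually stays in one of the sets $D_\pm$, and $\nu_n^\gamma$ converges to the corresponding $\nu_\pm$.*

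**C.** *If $\sum_n\gamma_n^{1+\kappa\theta}=\infty$, then $\nu_n^\eta\to\nu_*$ a.s. If in addition $H_n=O(\Gamma_n\gamma_n^{\kappa\theta})$, then $\nu_n^\gamma\to\nu_*$ a.s.*

**D.** *Assume both $\mathrm{Leak}_+$ and $\mathrm{Leak}_-$, and $\Gamma_n\gamma_n^{\kappa\theta}\to L\in(0,\infty)$. Then $\nu_n^\gamma(D_+)$ converges in law to $\mathrm{Beta}(L\lambda_-,L\lambda_+)$, and a.s. the set of limit points of $(\nu_n^\gamma)$ is the whole of $[\nu_-,\nu_+]$.*

When both leak assumptions hold, $0<p_*<1$. By points B and C, the scheme then changes side infinitely often with probability $0$ or $1$, according as $\sum_n\gamma_n^{1+\kappa\theta}$ converges or diverges.

### 2.3 Proof of Propositions 2.1 and 2.2

Let $\mathcal L$ be the generator of (4), and let $\mathcal L_0$ be the generator obtained with $\mu=0$, $\ell=0$, $q=0$. On $\{r>0\}$ we use the coordinates $(y,z)$, where $z=\log r$. In these coordinates, $\mathcal L_0$ has coefficients independent of $z$ and is uniformly elliptic by $\mathcal E\ell$. The coefficients of $\mathcal L-\mathcal L_0$ and their derivatives are $O(e^{-z})$ as $z\to\infty$. The half $\{r<0\}$ is similar. With $e_p(y,r)=\varphi_p(y)|r|^{-p}$, we get
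$$\mathcal L_0e_p=\Lambda(p)e_p,\qquad\mathcal Le_p=\big(\Lambda(p)+O(1/|r|)\big)e_p\quad\text{as }|r|\to\infty. \tag{5}$$

**Lemma 2.1.** *There is $\beta_0>0$ with the following property. Suppose that $\mathcal Lw=0$ for large $r$, and that $w\to0$ uniformly as $r\to\infty$. Then, for some constant $k(w)$,*
$$w=k(w)\,e_\theta+O(r^{-\theta-\beta_0}),$$
*and this expansion can be differentiated twice in $(y,z)$. If $w>0$, then $k(w)>0$. The same holds for $r\to-\infty$, and for $\mathcal L_0$.*

*Proof.* By (5), for large $r$, the function $e_\theta-e_{\theta+1/2}$ is a positive supersolution and $e_\theta+e_{\theta+1/2}$ is a subsolution. The maximum principle gives $|w|\le Ce_\theta$, and $w\ge ce_\theta$ if $w>0$. By the Schauder estimates, $\widehat w=w/e_\theta$ and its derivatives up to order three are bounded for large $z$.

The operator $\widehat{\mathcal L}=e_\theta^{-1}\mathcal L_0(e_\theta\,\cdot)$ is elliptic, has no term of order zero, and has coefficients independent of $z$. The bounds above give $\widehat{\mathcal L}\widehat w=O(e^{-z})$.

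Start the $\widehat{\mathcal L}$-diffusion at $(y,z)$. Let $T$ be its hitting time of the level $z-u$, where $0<u\le1$. The function $\widehat e=e_{\theta/2}/e_\theta$ is comparable to $e^{\theta z/2}$ and satisfies $\widehat{\mathcal L}\widehat e=\Lambda(\theta/2)\widehat e$. Dynkin's formula gives $|\Lambda(\theta/2)|\,\mathbb E\int_0^T\widehat e\,dt\le\widehat e(y,z)$, hence $\mathbb E[T]\le C$. Applied to $\widehat w$, the same formula yields
$$\widehat w(\cdot,z)=\mathcal K_u\widehat w(\cdot,z-u)+O(e^{-z}), \tag{6}$$
where the Markov kernel $\mathcal K_u$ on $M$ is the law of the hitting position. It does not depend on $z$.

By Harnack's inequality, $\mathcal K_1(y,\cdot)\ge c_0\mathcal K_1(y',\cdot)$ for all $y,y'$, with $c_0\in(0,1)$. Hence
$$\operatorname{osc}\widehat w(\cdot,z)\le(1-c_0)\operatorname{osc}\widehat w(\cdot,z-1)+Ce^{-z}.$$
So this oscillation is $O(e^{-\beta_0z})$ for any fixed $\beta_0<\min(1,-\log(1-c_0))$. By (6),
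$$|\widehat w(y,z)-\widehat w(y',z-u)|\le Ce^{-\beta_0z}\qquad\text{for all }y,y',u.$$
Summing over unit intervals gives $\widehat w=k(w)+O(e^{-\beta_0z})$. The Schauder estimates for $\widehat w-k(w)$ control the derivatives. ∎

*Proof of Proposition 2.1.*

**Step 1. Existence and moments.** Let $0<p<\theta$. By (1) and $\mathcal R$, the function $V=u_p+|x|^2$ satisfies $AV\le C-cV$. It tends to infinity at $M$ and at infinity. Since $A$ is elliptic on the connected set $D_\pm$, Has'minskii's criterion [11] gives a unique invariant distribution there. It has a positive density and integrates $V$.

We will use the following fact. For $\psi\in\mathcal C^2(D_\pm)$,
$$|\psi|+|\sigma^*\nabla\psi|+|A\psi|\le C|h|^{-p}\ \text{ with }0\le p<\theta\quad\Longrightarrow\quad\nu_\pm(A\psi)=0 . \tag{7}$$
Indeed, Itô's formula gives the conclusion for $\psi\,\vartheta(|h|/\varepsilon)$. The image of this function under $A$ differs from $A\psi$ by at most $C|h|^{-p}\mathbf 1_{|h|\le2\varepsilon}$, and we let $\varepsilon\to0$.

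**Step 2. Positivity.** By (1), $Au_\theta$ is $\nu_\pm$-integrable. Take $(\theta-1)_+<p<\theta$ and $\psi=u_\theta-u_p$. By (7), $\nu_\pm(A\psi)=\mathcal J_\pm$. Moreover $\psi\to+\infty$ at $M$, and by (1), $A\psi>0$ on $\{\psi\ge K\}$ for large $K$.

Let $\Theta$ be smooth, concave and non-decreasing, equal to the identity on $(-\infty,K]$ and constant on $[2K,\infty)$. Then
$$0=\nu_\pm\big(A(\Theta\circ\psi)\big)\le\nu_\pm\big(\Theta'(\psi)A\psi\big).$$
Therefore $\mathcal J_\pm\ge\nu_\pm\big((1-\Theta'(\psi))A\psi\big)>0$.

**Step 3. Mass of a tube.** Let $f\in\mathcal C_c^\infty(0,\infty)$ be non-negative and non-zero, and set $v(y,r)=\mathbb E_y\int_0^\infty f(r\mathcal E_t)\,dt$. For $0<p<\theta$ we have $f\le Ce_p$, so (5) gives $v\le Cr^{-p}$. By ellipticity, $v$ is a positive smooth solution of $\mathcal L_0v=-f$. By the Schauder estimates and Lemma 2.1, $v$ and its first two derivatives in $(y,z)$ are $O(r^{-p})$ on $M\times(0,\infty)$, for every $p\in(0,\theta]$.

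Let $\chi\in\mathcal C_c^\infty(\mathcal T)$ equal $1$ near $M$, and put $\psi_\varepsilon=\varepsilon^{-\theta}\chi\,v(\pi,|h|/\varepsilon)$. By (7), $\nu_\pm(A\psi_\varepsilon)=0$. On either half of the tube, in the coordinates $(\pi,\log|h|)$, the coefficients of $A-\mathcal L_0$ are $O(|h|)$. Hence, for small $\varepsilon$, the function
$$A\psi_\varepsilon+\varepsilon^{-\theta}f(|h|/\varepsilon)$$
is bounded by $C|h|^{1-\theta}$, uniformly in $\varepsilon$. By Lemma 2.1 it converges pointwise to $k(v)A(\chi u_\theta)$. Dominated convergence, and (7) applied to $(1-\chi)u_\theta$, give
$$\varepsilon^{-\theta}\mathcal J_\pm^{-1}\,\nu_\pm\big(f(|h|/\varepsilon)\big)\longrightarrow k(v)>0 .$$

The left-hand sides thus define measures on $(0,\infty)$ which converge vaguely to the same non-zero limit for both signs. This limit is homogeneous of degree $\theta$, so it is a multiple of $r^{\theta-1}dr$. We apply the convergence to the interval $(1/2,1]$ and sum over the scales $2^{-i}\varepsilon$, $i\ge0$. This gives $\mathfrak m_\pm=C\mathcal J_\pm$, with the same $C$ for both signs. ∎

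We call *profile* a continuous function $w$ on $M\times\mathbb R$ such that, for some constants $w(\pm\infty)$ and $k_\pm(w)$,
$$w=w(\pm\infty)+k_\pm(w)\,e_\theta+O(|r|^{-\theta-\beta_0})\qquad\text{as }r\to\pm\infty .$$

**Lemma 2.2.** *Assume $\mathrm{Leak}_+$ or $\mathrm{Leak}_-$.*

**A.** *We have $|R_t|\to\infty$ a.s. The function $g(y,r)=\mathbb P_{y,r}(R_t\to+\infty)$ is a profile, with $g(+\infty)=1$, $g(-\infty)=0$ and $\Pi_1g=g$.*

**B.** *For every $K>0$ there is a profile $v$ with $v(\pm\infty)=0$ and $\Pi_1v-v\le-\mathbf 1_{|r|\le K}$.*

*Proof.* By (5), if $c>0$ is small, then $\bar e=e_{\theta/2}\wedge c$ makes $\bar e(Y_t,R_t)$ a supermartingale. So $\Pi_t\bar e$ decreases to an upper semicontinuous function $e_\infty\ge0$, which vanishes at infinity and satisfies $\Pi_te_\infty=e_\infty$.

Started from a maximum point of $e_\infty$, the process lies a.s. in the set of maximum points at all rational times. If the maximum were positive, this set would be compact, which contradicts the leak assumption. So $e_\infty=0$, and $\Pi_t\bar e\to0$ uniformly by Dini's theorem. The maximal inequality now gives, for every $K$,
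$$\lim_{T\to\infty}\ \sup_{y,r}\ \mathbb P_{y,r}\big(\inf_{t\ge T}|R_t|\le K\big)=0,\qquad\mathbb P_{y,r}\big(\inf_{t\ge0}|R_t|\le K\big)\le C_K|r|^{-\theta/2}. \tag{8}$$
Thus $|R_t|\to\infty$ a.s., and $g$ has the stated limits. Also $g$ is the uniform limit of $\Pi_T\widetilde g$, for any continuous $\widetilde g$ equal to $\mathbf 1_{r>0}$ on $\{|r|\ge1\}$. So $g$ is continuous. The Markov property gives $\Pi_1g=g$.

Next, let $f$ be continuous with compact support, with $\mathbf 1_{|r|\le K}\le f\le1$. Put $v_S=\int_0^S\Pi_tf\,dt$. We apply the strong Markov property at the first visit to the support of $f$ after time $T$. For large $T$, (8) gives $\|v_S\|_\infty\le T+\frac12\|v_S\|_\infty$ for every $S$. So $v_\infty$ is bounded. By the same argument, $v_\infty$ is the uniform limit of $v_S$ and vanishes at infinity. Moreover $v_\infty-\Pi_1v_\infty=v_1$ is continuous, non-negative, and positive on $\{|r|\le K\}$. We take for $v$ a large multiple of $v_\infty$.

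For large $|r|$, the operator $\mathcal L$ is elliptic, and $g$ and $v$ have the mean value property. So they solve $\mathcal Lw=0$ there, and Lemma 2.1 shows that they are profiles. ∎

*Proof of Proposition 2.2.* Take $c_+=-k_+(g)$ and $c_-=k_-(g)$. Under $\mathrm{Leak}_+$, the strong Markov property and $g(+\infty)=1$ give $g>0$ everywhere. Then $c_->0$ by Lemma 2.1. Under $\mathrm{Leak}_-$, we argue in the same way with $1-g$. ∎

### 2.4 Infinitesimal estimation

We fix $\beta>0$ with $2\beta\le\min(\beta_0,\theta,\delta,1/2)$. For $\varepsilon\le1$ we write $\rho_\varepsilon=(h^2+\varepsilon^2)^{1/2}$. Since $\varepsilon\le\rho_\varepsilon\le2$, we have $\varepsilon/2\le\varepsilon/\rho_\varepsilon\le1$.

**Lemma 2.3.** *Let $p\in\mathbb R$ and $\psi\in\mathcal S$. Let $\gamma$ be small, $\gamma^\kappa\le\varepsilon\le2\gamma^\kappa$ and $\rho=\rho_\varepsilon$. Suppose that $\Theta\in\mathcal C^3(\mathbb R)$ satisfies $|\Theta^{(i)}(z)|\le C_0(z^2+\varepsilon^2)^{-(p+i)/2}$ for $0\le i\le3$. Then $f=\psi\,\Theta(h)$ satisfies*
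$$|Af|\le C\rho^{-p},\qquad|\widetilde A_\gamma f-Af|\le C\rho^{-p}(\varepsilon/\rho)^{1/2},$$
*where $C$ is independent of $\gamma$ and $\varepsilon$, and depends on $\Theta$ only through $C_0$.*

*Proof.* The first bound follows from
$$Af=\Theta(h)A\psi+h\Theta'(h)\Big(a\psi+\sum_is_i\langle\sigma_i,\nabla\psi\rangle\Big)+\tfrac12|s|^2h^2\Theta''(h)\psi . \tag{9}$$
By (2) and (3), $\Delta\psi=\mathcal O(\tau)$ and $\Delta h=\mathcal O(\tau\rho)$. In particular,
$$\mathbb P(|\Delta h|>\rho/2)\le C_n\tau^n\quad\text{for every }n. \tag{10}$$
Expand $\Theta(h+\Delta h)$ to the second order. The remainder is $\mathcal O(\tau^3\rho^{-p})$ outside the event in (10), and $\mathcal O(\varepsilon^{-|p|})$ on it. As $\varepsilon\ge\tau^2$, its $L^1$ norm is at most $C\tau^3\rho^{-p}$. The same bound holds for $\Theta''(h)(\Delta h)^2\Delta\psi$. The other terms are computed from (2) and (3):
$$\begin{aligned}\mathbb E[\Delta\psi]&=\gamma\big(A\psi+O(\tau)\big),&\mathbb E[\Delta h\,\Delta\psi]&=\gamma\Big(h\sum_is_i\langle\sigma_i,\nabla\psi\rangle+O(\varepsilon+\tau\rho)\Big),\\ \mathbb E[\Delta h]&=\gamma\big(ah+O(\varepsilon)\big),&\mathbb E[(\Delta h)^2]&=\gamma\big(|s|^2h^2+O(\varepsilon\rho+\tau\rho^2)\big).\end{aligned}$$
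Comparison with (9) gives the error $C\rho^{-p}(\varepsilon/\rho+\tau)$. Finally, $\tau\le\sqrt\varepsilon\le(2\varepsilon/\rho)^{1/2}$. ∎

We now observe the scheme at times close to the integers. Put
$$n_j=\min\{n:\Gamma_n\ge j\},\quad x_j=\overline X_{n_j},\quad\varepsilon_j=\gamma_{n_j}^\kappa,\quad\rho_j=\rho_{\varepsilon_j}(x_j),\quad\omega_j=\frac{\varepsilon_j}{\rho_j}.$$
We write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on the past at step $n_j$. From now on, $j$ exceeds a large deterministic index, at which all sums over $j$ start.

By $\mathcal St$, $\log(\gamma_n/\gamma_{n+1})\le C\gamma_n^{1+\delta}$. Hence, for $n_j\le n\le n_{j+1}$,
$$\gamma_n^\kappa\le\varepsilon_j\le(1+C\varepsilon_j^{2\beta})\gamma_n^\kappa,\qquad\Gamma_{n_{j+1}}-\Gamma_{n_j}=1+O(\varepsilon_j). \tag{11}$$
Let $\mathcal C_j$ be the event that the points $\overline X_n$, $n_j\le n\le n_{j+1}$, are neither all in $D_+$ nor all in $D_-$.

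**Lemma 2.4.** *Put $V_{p,j}=\varphi_p(x_j)\rho_j^{-p}$. With constants depending on $p$,*
$$\mathbb E_j\big[\rho_{\varepsilon_j}(\overline X_n)^{-p}\big]\le C\rho_j^{-p}\qquad(p\in\mathbb R,\ n_j\le n\le n_{j+1}), \tag{12}$$
$$\mathbb P_j(\mathcal C_j)\le C\omega_j^p\qquad(p>0), \tag{13}$$
$$\mathbb E_j[V_{p,j+1}]=V_{p,j}\big(e^{\Lambda(p)}+O(\rho_j+\omega_j^{2\beta})\big)\qquad(p>0). \tag{14}$$

*Proof.* Write $\varepsilon=\varepsilon_j$ and $\rho=\rho_\varepsilon$. By Lemma 2.3, $e^{-C\Gamma_n}\rho(\overline X_n)^{-p}$ is a supermartingale for $n_j\le n\le n_{j+1}$. This gives (12).

On $\mathcal C_j$, either $|h(\overline X_n)|\le\varepsilon$ at some time of the block, or one of its $O(\varepsilon^{-2})$ steps has $|\Delta h|>\rho/2$. The maximal inequality bounds the probability of the first event by $C\omega_j^p$. By (10), that of the second is at most $C\varepsilon^p$. This gives (13).

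For $f=\varphi_p\rho^{-p}$, formula (9) gives $Af=\rho^{-p}(A_p\varphi_p+O(\varepsilon/\rho))$. By (1), Lemma 2.3 and (12), the quantities $f_n=\mathbb E_j[f(\overline X_n)]$ satisfy
$$f_n=(1+\gamma_n\Lambda(p))f_{n-1}+\gamma_n\rho_j^{-p}\,O(\rho_j+\omega_j^{1/2}).$$
We iterate over the block, and use (11) to replace $\varepsilon_j$ by $\varepsilon_{j+1}$. This gives (14). ∎

The next estimate transfers a profile to the scheme. Its error is measured by
$$\Omega_j=\omega_j^\theta\big(\omega_j^\beta+\rho_j^\beta\big),\qquad\text{which satisfies}\qquad\omega_j^{2\theta}+\varepsilon_j^\theta\le C\Omega_j .$$
For a profile $w$, we define
$$w^\varepsilon=w(\pi,h/\varepsilon)\ \text{ on }\mathcal T,\qquad w^\varepsilon=w(\pm\infty)+k_\pm(w)\varepsilon^\theta u_\theta\ \text{ on }D_\pm\setminus\mathcal T,\qquad w_j=w^{\varepsilon_j}(x_j).$$
For $0<\zeta<r_0$, let $F_w^\zeta$ be the bounded function equal to $k_\pm(w)Au_\theta$ on $\{\pm h>\zeta\}$ and to $0$ elsewhere. For a bounded function $F$, put
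$$[F]_j=\mathbb E_j\sum_{n_j<n\le n_{j+1}}\gamma_nF(\overline X_{n-1}).$$

**Proposition 2.3.** *Let $w$ be a profile. There is a constant $C_w$ such that, for every $\zeta\in(0,r_0)$ and every $j$ larger than a deterministic index depending on $\zeta$ and $w$,*
$$\Big|\mathbb E_j[w_{j+1}]-w_j-\varepsilon_j^\theta[F_w^\zeta]_j-\mathbf 1_{\omega_j>\zeta}\,(\Pi_1w-w)\big(\pi x_j,h(x_j)/\varepsilon_j\big)\Big|\le C_w\zeta^\beta\,\Omega_j .$$

*Proof.* **Case $\omega_j\le\zeta$.** Write $\varepsilon=\varepsilon_j$ and $\rho=\rho_\varepsilon$, and take $j$ so large that $2\varepsilon\le\zeta$. Let $f=k_\pm(w)u_\theta\,\vartheta(|h|/\varepsilon)$ on $D_\pm$, and $f=0$ on $M$. Let $\bar w$ equal $w(+\infty)$ on $D_+$ and $w(-\infty)$ elsewhere. By the definition of a profile and (11), both $w^{\varepsilon_j}$ and $w^{\varepsilon_{j+1}}$ are equal on $\mathbb R^d$ to
$$\bar w+\varepsilon^\theta f+O\big((\varepsilon/\rho)^{\theta+2\beta}\big).$$
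By (12) and (13), it follows that
$$\mathbb E_j[w_{j+1}]-w_j=\varepsilon^\theta\,\mathbb E_j\sum_{n_j<n\le n_{j+1}}\gamma_n\widetilde A_{\gamma_n}f(\overline X_{n-1})+O(\omega_j^{\theta+2\beta}).$$

Lemma 2.3 applies to $f$ with $p=\theta$. We have $Af=F_w^\zeta$ on $\{|h|>\zeta\}$. By (1), $|Af|\le C|h|^{1-\theta}$ on $\{2\varepsilon<|h|\le\zeta\}$. Finally, $|Af|\le C\rho^{-\theta}$ on $\{|h|\le2\varepsilon\}$. Therefore
$$|\widetilde A_{\gamma_n}f-F_w^\zeta|\le C\rho^{-\theta}\big((\varepsilon/\rho)^{2\beta}+\zeta^\beta\rho^\beta\big),$$
with $C$ independent of $\zeta$. By (12), the total error is at most $C\omega_j^\theta(\omega_j^{2\beta}+\zeta^\beta\rho_j^\beta)\le C\zeta^\beta\Omega_j$.

**Case $\omega_j>\zeta$.** Here $\Omega_j\ge\zeta^{\theta+\beta}$ and $|h(x_j)|/\varepsilon_j\le1/\zeta$. Also $\varepsilon_j^\theta[F_w^\zeta]_j\to0$ uniformly. By compactness and the continuity of $\Pi_1w$, it is enough to prove the following. If, along a subsequence, the blocks are started at deterministic points with $(x_j,h(x_j)/\varepsilon_j)\to(y,r)$, then $\mathbb E_j[w_{j+1}]\to\Pi_1w(y,r)$.

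Consider the chain $(\overline X_n,h(\overline X_n)/\varepsilon_j)$ in $\mathbb R^{d+1}$. By (3) and (11), the conditional mean of its increment, divided by the step, equals $(b,ar+\mu)+o(1)$, locally uniformly. Likewise, the normalized conditional covariance has the limiting blocks
$$\sigma\sigma^*,\qquad\sigma(rs+\ell),\qquad|rs+\ell|^2+q^2 .$$
The fourth moments of the increments are locally $O(\gamma_n^2)$. These limits are the characteristics of (4), viewed as an equation on $\mathbb R^{d+1}$. Its coefficients are locally Lipschitz with linear growth, so its martingale problem is well posed.

By the diffusion approximation theorem [5, Theorem 7.4.1], $(x_{j+1},h(x_{j+1})/\varepsilon_{j+1})$ converges in law to $(Y_1,R_1)$. In particular, $x_{j+1}\in\mathcal T$ with probability tending to one. Since $w$ is continuous and the functions $w^\varepsilon$ are uniformly bounded, the claim follows. ∎

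### 2.5 Recursive control

We now show that $\Omega_j$ is of order $\varepsilon_j^\theta$ on average. Put $S_J=\sum_{j<J}\varepsilon_j^\theta$. By (11), $S_\infty<\infty$ if and only if $\sum_n\gamma_n^{1+\kappa\theta}<\infty$. In the divergent case, $S_J\sim H_{n_J}$.

**Proposition 2.4.** *Assume $\mathrm{Leak}_+$ or $\mathrm{Leak}_-$. There is an adapted sequence $(\Psi_j)$ such that, for large $j$,*
$$|\Psi_j|\le C\omega_j^\theta,\qquad\mathbb E_j[\Psi_{j+1}]-\Psi_j\le C\varepsilon_j^\theta-\Omega_j . \tag{15}$$
*Consequently,*
$$\sum_{j=I}^{J-1}\mathbb E[\Omega_j]\le C(1+S_J-S_I),\qquad\text{and}\qquad\sum_{j<J}\Omega_j\le CS_J+O(1)\quad a.s. \tag{16}$$

*Proof.* Let $\Psi_j^0=\varepsilon_j^\theta V_{\theta-\beta,j}-\varepsilon_j^{\theta+\beta}V_{\theta+\beta,j}$, so that $|\Psi_j^0|\le C\omega_j^\theta$. Since $\Lambda(\theta-\beta)<0<\Lambda(\theta+\beta)$, (11) and (14) give
$$\mathbb E_j[\Psi^0_{j+1}]-\Psi^0_j\le\big(-2c+C(\rho_j+\omega_j^{2\beta})\big)\Omega_j .$$
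For $\zeta_0$ small, the right-hand side is at most $-c\Omega_j$ when $\rho_j\le\zeta_0$ and $\omega_j\le\zeta_0$. If $\rho_j>\zeta_0$, then $\Omega_j\le C\varepsilon_j^\theta$. In all cases $\Omega_j\le3$. Hence, for some $C_0$,
$$\mathbb E_j[\Psi^0_{j+1}]-\Psi^0_j\le-c\Omega_j+C_0\varepsilon_j^\theta+C_0\mathbf 1_{\omega_j>\zeta_0}.$$

Let $v$ be given by Lemma 2.2 B with $K=1/\zeta_0$. Choose $\zeta\le\zeta_0$ such that $C_0C_v\zeta^\beta\le c/2$. Proposition 2.3 gives
$$C_0\big(\mathbb E_j[v_{j+1}]-v_j\big)\le C\varepsilon_j^\theta-C_0\mathbf 1_{\omega_j>\zeta_0}+\tfrac c2\Omega_j .$$
Since $|v_j|\le C\omega_j^\theta$, the sequence $\Psi_j=\frac2c(\Psi_j^0+C_0v_j)$ satisfies (15).

The first part of (16) follows by summation. By (12), $\mathbb E_j[\Psi_{j+1}^2]\le C\omega_j^{2\theta}\le C\Omega_j$. So the martingale part of $(\Psi_j)$ is $o(\sum_{j<J}\Omega_j)+O(1)$ a.s., which gives the second part. ∎

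### 2.6 Proof of Theorem 2.1

**Step 1. Tightness and invariance.** This step is the argument of [14, 17]. With $V=1+|x|^2$, assumption $\mathcal R$ gives $\widetilde A_\gamma V\le C-cV$ for small $\gamma$. So $\sup_n\mathbb E[V(\overline X_n)]<\infty$.

For $f=V$ or $f\in\mathcal C_c^\infty(\mathbb R^d)$, the martingale increments of $f(\overline X_n)$ have variance $O(\gamma_n)$. Since $\sum_n\gamma_n/\Gamma_n^2<\infty$, their sum is $o(\Gamma_n)$ a.s. It follows that $\sup_n\nu_n^\gamma(V)<\infty$ and, by (2), that $\nu_n^\gamma(Af)\to0$. By separability, a.s. every limit point $\nu$ satisfies $\nu(Af)=0$ for all $f\in\mathcal C_c^\infty(\mathbb R^d)$. Such a $\nu$ is invariant, by the Echeverría–Weiss theorem [5, Theorem 4.9.17].

**Step 2. Proof of point A.** For every bounded Borel function $F$, the strong law gives
$$\nu^\gamma_{n_J}(F)-\frac1J\sum_{j<J}[F]_j\longrightarrow0\quad a.s. \tag{17}$$
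For $n_J\le n\le n_{J+1}$, the measures $\nu_n^\gamma$ and $\nu_{n_J}^\gamma$ differ by $O(1/J)$ in total variation. Since $S_J=o(J)$, (16) shows that every positive power of $\omega_j$ is a.s. Cesàro null.

Write $V_j=V_{\theta/2,j}$. By (14), there are $c,\zeta_1>0$ such that
$$\mathbb E_j[V_{j+1}]\le(1-c)V_j+C+CV_j\mathbf 1_{\omega_j>\zeta_1}.$$
For $\zeta>0$, put $\mathfrak l_j=\log(1+\zeta V_j)\ge0$. By concavity,
$$\mathbb E_j[\mathfrak l_{j+1}]-\mathfrak l_j\le-\tfrac c2\mathbf 1_{\zeta V_j\ge1}+C\zeta+C\mathbf 1_{\omega_j>\zeta_1}.$$
Moreover $|\mathfrak l_{j+1}-\mathfrak l_j|\le|\log(V_{j+1}/V_j)|$, which has a bounded conditional second moment by (12). By the strong law, the set $\{j:\zeta V_j\ge1\}$ has a.s. upper density at most $C\zeta$. Hence the upper density of $\{j:\rho_j\le\zeta\}$ tends to $0$ with $\zeta$.

By (12) with $p=1$, we have $[\mathbf 1_{|h|<\zeta^2}]_j\le2\cdot\mathbf 1_{\rho_j\le\zeta}+C\zeta$ for large $j$. Together with (17), this shows that a.s. no limit point of $(\nu_n^\gamma)$ charges $M$. An invariant distribution which does not charge $M$ is a mixture of $\nu_-$ and $\nu_+$. This proves point A.

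It follows that, a.s., for every bounded Borel function $F$ which is continuous outside a Lebesgue null set,
$$\nu_n^\gamma\big(F-\nu_+(F)\mathbf 1_{D_+}-\nu_-(F)\mathbf 1_{D_+^c}\big)\longrightarrow0 . \tag{18}$$

**Step 3. Proof of point B.** If $S_\infty<\infty$, then (13) and (16) give $\sum_j\mathbb P(\mathcal C_j)\le C\sum_j\mathbb E[\Omega_j]<\infty$. By the Borel–Cantelli lemma, the scheme eventually stays on one side. We conclude by (18).

**Step 4. Reduction to two states.** Let $G_j=g^{\varepsilon_j}(x_j)$, which belongs to $[0,1]$ for large $j$. Since $g$ is a profile, and by (11) and (13),
$$|G_j-\mathbf 1_{D_+}(x_j)|\le C\omega_j^\theta,\qquad\big|[\mathbf 1_{D_+}]_j-\mathbf 1_{D_+}(x_j)\big|\le C\omega_j . \tag{19}$$
By (17), (18) and (19), the following three bounded sequences are a.s. Cesàro null:
$$G_j(1-G_j),\qquad G_j-\sum_{n_j<n\le n_{j+1}}\gamma_n\mathbf 1_{D_+}(\overline X_{n-1}), \tag{20}$$
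$$\xi_j^\zeta=[F_g^\zeta]_j-G_j\,\nu_+(F_g^\zeta)-(1-G_j)\,\nu_-(F_g^\zeta).$$
By (1) and Proposition 2.1,
$$|\nu_\pm(F_g^\zeta)\pm\lambda_\pm|\le C\nu_\pm\big(|h|^{1-\theta}\mathbf 1_{|h|\le\zeta}\big)\le C\zeta^\beta.$$
Since $\Pi_1g=g$, Proposition 2.3 becomes, for large $j$,
$$\mathbb E_j[G_{j+1}]-G_j=\varepsilon_j^\theta\big(\lambda(p_*-G_j)+\xi_j^\zeta\big)+O(\zeta^\beta\Omega_j), \tag{21}$$
where the constant in $O$ does not depend on $\zeta$. Finally, by (12), (13) and (19), the conditional variance of $G_{j+1}$ is at most $C\omega_j^{2\theta}\le C\Omega_j$.

**Step 5. Proof of point C.** Assume $S_\infty=\infty$ and sum (21). By (16), the martingale part of $(G_j)$ is $o(S_J)$ a.s. Since $(\varepsilon_j^\theta)$ is non-increasing, Abel summation gives $\sum_{j<J}\varepsilon_j^\theta\xi_j^\zeta=o(S_J)$. Using (16) again,
$$\limsup_J\Big|\frac1{S_J}\sum_{j<J}\varepsilon_j^\theta G_j-p_*\Big|\le C\zeta^\beta\quad a.s.$$
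We let $\zeta\to0$ along a sequence. By (11), (20) and Abel summation, $\nu_n^\eta(D_+)\to p_*$. As $\eta_n/\gamma_n$ is non-increasing, Abel summation also shows that (18) holds for $\nu_n^\eta$. Therefore $\nu_n^\eta\to\nu_*$ a.s.

Now let $F$ be bounded and continuous with $\nu_*(F)=0$. Then $\Sigma_n=H_n\nu_n^\eta(F)=o(H_n)$. Since $\gamma_k/\eta_k=\gamma_k^{-\kappa\theta}$ is non-decreasing,
$$\Gamma_n|\nu_n^\gamma(F)|\le2\gamma_n^{-\kappa\theta}\max_{k\le n}|\Sigma_k|=o(\gamma_n^{-\kappa\theta}H_n).$$
Under the additional assumption this is $o(\Gamma_n)$, which proves point C.

**Step 6. Proof of point D.** Here $\varepsilon_j^\theta\sim L/j$. Fix $0<t<t'\le1$, and put $I=\lfloor tJ\rfloor$ and $I'=\lfloor t'J\rfloor$. We claim that, as $J\to\infty$,
$$\mathbb E_I[G_{I'}]-p_*-(t/t')^{L\lambda}(G_I-p_*)\longrightarrow0\quad\text{in }L^1 . \tag{22}$$
Let $\mathfrak P_j=\prod_{i=j}^{I'-1}(1-\lambda\varepsilon_i^\theta)$. Iterating (21) gives
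$$\mathbb E_I[G_{I'}]-p_*=\mathfrak P_I(G_I-p_*)+\mathbb E_I\sum_{j=I}^{I'-1}\mathfrak P_{j+1}\big(\varepsilon_j^\theta\xi_j^\zeta+O(\zeta^\beta\Omega_j)\big).$$
We have $\mathfrak P_I\to(t/t')^{L\lambda}$. Up to a uniform $o(1)$, the quantity $J\mathfrak P_{j+1}\varepsilon_j^\theta$ is a fixed continuous function of $j/J$. Since $(\xi_j^\zeta)$ is bounded and Cesàro null, its contribution tends to $0$ in $L^1$. By (16), the last term has $L^1$ norm at most $C\zeta^\beta(1+\log(t'/t))$. Letting $\zeta\to0$ proves (22).

Let $Z$ be a bounded variable depending on finitely many steps. Letting $t\to0$ after $J\to\infty$ in (22) gives $\mathbb E[ZG_{\lfloor t_1J\rfloor}]\to p_*\mathbb E[Z]$ for every $t_1\in(0,1]$. Next we condition successively with (22), and use (20) to replace $G_j^2$ by $G_j$. This gives
$$\mathbb E\Big[Z\prod_{i=1}^kG_{\lfloor t_iJ\rfloor}\Big]\longrightarrow\mathbb E[Z]\,p_*\prod_{i=1}^{k-1}\Big(p_*+(1-p_*)\Big(\frac{t_i}{t_{i+1}}\Big)^{L\lambda}\Big)$$
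in $L^1$ of the simplex $\{0<t_1<\dots<t_k<1\}$. Under the uniform law on this simplex, the ratios $t_i/t_{i+1}$ are independent with laws $\mathrm{Beta}(i,1)$. With $\overline G_J=J^{-1}\sum_{j<J}G_j$, we obtain
$$\mathbb E\big[Z\,\overline G_J^{\,k}\big]\longrightarrow\mathbb E[Z]\prod_{i=0}^{k-1}\frac{L\lambda_-+i}{L\lambda+i}.$$
The product is the $k$-th moment of $\mathrm{Beta}(L\lambda_-,L\lambda_+)$.

By density, the limit holds for every bounded function $Z$ of the whole path. So $\overline G_J$ converges in law to this Beta distribution, and it does so conditionally on any event of positive probability. By (20), $\nu_{n_J}^\gamma(D_+)-\overline G_J\to0$ a.s., which gives the first assertion.

Finally, let $O\subset(0,1)$ be a non-empty open interval with rational ends. Let $E$ be the event that $\overline G_J\notin O$ for all large $J$. If $\mathbb P(E)>0$, then $\mathbb P(\overline G_J\in O\mid E)\to0$. This is impossible, because the Beta law charges $O$. So a.s. every point of $[0,1]$ is a limit point of $\nu_n^\gamma(D_+)$, and (18) completes the proof. ∎

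## 3 Applications

In this section $\gamma_n=\gamma_1n^{-\alpha}$ with $0<\alpha<1$, and $\alpha_c=1/(1+\kappa\theta)$. If $\alpha>\alpha_c$, the series $\sum_n\gamma_n^{1+\kappa\theta}$ converges. If $\alpha<\alpha_c$, both $H_n$ and $\Gamma_n\gamma_n^{\kappa\theta}$ are of order $n^{1-\alpha/\alpha_c}$. If $\alpha=\alpha_c$, then $\Gamma_n\gamma_n^{\kappa\theta}\to L=\gamma_1^{1+\kappa\theta}/(1-\alpha)$. These three cases correspond to points B, C and D of Theorem 2.1. It remains to check the leak assumptions.

### 3.1 The Euler scheme

**Theorem 3.1.** *Consider the Euler scheme, or more generally a scheme of Section 2.1.3 with $\mathbb E[\mathcal W\mid U]=0$. For every starting point, the following holds.*

**A.** *If $\alpha>2/(2+\theta)$, then a.s. the scheme changes side finitely often, and $\nu_n^\gamma$ converges to $\nu_-$ or to $\nu_+$.*

**B.** *If $\alpha=2/(2+\theta)$, then a.s. the set of limit points of $(\nu_n^\gamma)$ is $[\nu_-,\nu_+]$. Moreover, $\nu_n^\gamma(D_+)$ converges in law to $\mathrm{Beta}(L\lambda_-,L\lambda_+)$.*

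**C.** *If $\alpha<2/(2+\theta)$, then a.s.*
$$\nu_n^\gamma\longrightarrow\frac{\mathfrak m_-\,\nu_++\mathfrak m_+\,\nu_-}{\mathfrak m_-+\mathfrak m_+}.$$

*Proof.* We have $\mathbb E[\mathcal Z\mid U]=\frac12(UU^*-I_m)$, so $\kappa=1/2$. The variable $N$ is even in $U$ and $N'$ is odd, so $\ell=0$ and $\mu=0$. By Jensen's inequality,
$$q^2\ge\mathbb E\big[\mathbb E[N\mid U]^2\big]=\tfrac12\sum_{i,j}D^2h(\sigma_i,\sigma_j)^2 .$$
On $T_yM$, the form $D^2h$ is the second fundamental form of $M$. It is definite at a point of $M$ farthest from the origin. Since the $\sigma_i(y)$ span $T_yM$, we have $q\not\equiv0$, and Remark 2.1 applies.

Finally, $(Y,-R)$ solves (4) with $-B$ in place of $B$. Hence $c_+=c_-$, and Theorem 2.1 gives the result. ∎

**Remark 3.1.** For the Euler scheme, both limits in point A have positive probability. Indeed, in this regime $\mathbb E_I[\Omega_J]\to0$ as $J\to\infty$, hence $\mathbb E_I[\Psi_J]\to0$. Then (13) and (15) give
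$$\mathbb P_I\Big(\bigcup_{j\ge I}\mathcal C_j\Big)\le C\Big(\omega_I^\theta+\sum_{j\ge I}\varepsilon_j^\theta\Big).$$
For large $I$, this is less than $1$ when $x_I$ lies in a fixed closed ball contained in $D_+$ or in $D_-$. From its second step on, the Euler scheme charges every ball.

### 3.2 The Milstein scheme

#### 3.2.1 Presentation and main result

We consider two choices of $\mathcal W$. The first is the matrix of normalized iterated integrals. The second is $\mathcal W=\frac12(UU^*-I_m)$, which omits the Lévy areas as in [9]. In both cases $\kappa=1$. We assume
$$\mathcal N\ \equiv\quad\text{for some }u\in\mathbb R^m,\text{ a solution of }x'=\sigma(x)u\text{ with }x(0)\in M\text{ satisfies }x'''(0)\notin T_{x(0)}M .$$

**Theorem 3.2.** *Assume $\mathcal N$. Then points A and B of Theorem 3.1 hold with $1/(1+\theta)$ in place of $2/(2+\theta)$. If $\alpha<1/(1+\theta)$, then $\nu_n^\gamma\to\nu_*$ a.s., and $0<p_*<1$.*

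*Proof.* For both choices, $\mathbb E[\mathcal W\mid U]=\frac12(UU^*-I_m)$. At the point $x(0)$, the function $u\mapsto\mathbb E[N\mid U=u]$ is therefore a polynomial, with cubic part
$$\tfrac12D^2h(x',x'')+\tfrac16D^3h(x',x',x')=-\tfrac16\langle\nabla h,x'''\rangle .$$
The equality comes from differentiating $h(x(t))=0$ three times. By $\mathcal N$, this cubic part is not zero. So $N$ is not linear in $U$, which means that $q(x(0))>0$. We conclude by Remark 2.1 and Theorem 2.1. ∎

**Remark 3.2.** Let $d=2$. Denote by $K$ the curvature of $M$, and by $\varsigma$ the tangential component of $\sigma u$. The Frenet formulas give $\langle\nabla h,x'''\rangle=\pm(K\varsigma^3)'$, where the last derivative is taken in arc length. So $\mathcal N$ fails only if $K\varsigma^3$ is constant on $M$ for every $u$. In particular, $\mathcal N$ always holds when the curvature vanishes somewhere.

**Remark 3.3.** Under $\mathcal N$, for $1/(1+\theta)<\alpha<2/(2+\theta)$, the Milstein scheme computes an ergodic distribution and the Euler scheme does not. For the usual exponent $\alpha=1/3$, this happens when $2<\theta<4$. Omitting the Lévy areas does not move the threshold. Replacing the iterated integrals by centered variables independent of $U$, as [17, Theorem 3.1] permits, moves it back to that of the Euler scheme.

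#### 3.2.2 A one-way example

Let $M$ be the unit circle of $\mathbb R^2$, and let $\theta>0$. Suppose that, near $M$, with $h=|x|-1$ and $x^\perp=(-x_2,x_1)$,
$$\sigma_1(x)=x^\perp,\qquad\sigma_2(x)=h(x)\frac x{|x|},\qquad\sigma_i=0\ \ (i\ge3),\qquad b(x)=-\frac x2+\frac{1+\theta}2\,h(x)\frac x{|x|}.$$
Away from $M$, the coefficients are arbitrary, subject to $\mathcal R$ and ellipticity. Near $M$ we have $a=(1+\theta)/2$ and $s=(0,1,0,\dots,0)$. All the assumptions of Section 2.1.2 hold, and $\Lambda(p)=p(p-\theta)/2$. Condition $\mathcal N$ fails.

**Proposition 3.1.** *In this example, let $\alpha<1/(1+\theta)$. For every starting point, including those inside the disc, the Milstein scheme satisfies $\nu_n^\gamma\to\nu_+$ a.s. For the Euler scheme with the same steps, $\nu_n^\gamma$ converges a.s. to a mixture which charges both $D_-$ and $D_+$.*

*Proof.* At $y\in M$ we have $\sigma_{11}=-y$, and all the other $\sigma_{ij}$ vanish. Hence
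$$\Phi_\gamma(y)=\Big(1-\frac\gamma2(U^1)^2\Big)y+\sqrt\gamma\,U^1y^\perp,\qquad|\Phi_\gamma(y)|^2=1+\frac{\gamma^2}4(U^1)^4 .$$
So $N=0$ and $N'=(U^1)^4/8$ on $M$. This gives $\ell=0$, $q=0$ and $\mu=3/8$, and therefore
$$R_t=\mathcal E_t\Big(r+\frac38\int_0^t\mathcal E_u^{-1}du\Big),\qquad\mathcal E_t=\exp\Big(\frac{\theta t}2+W_t^2\Big),$$
where $W^2$ is the second coordinate of $W$.

For every $r$, the bracket becomes positive with positive probability, and $\mathcal E_t\to\infty$ a.s. So $\mathrm{Leak}_+$ holds. If $r>0$, then $R$ stays positive, so $c_+=0$ and $p_*=1$. We conclude by Theorem 2.1 C for the Milstein scheme, and by Theorem 3.1 C for the Euler scheme. ∎

**Remark 3.4.** In this example, take a function $\phi\in\mathcal C_c^\infty(\mathbb R^2)$ which is not constant on $M$, and replace $(\sigma_1,\sigma_2)$ by
$$(\cos\phi\,\sigma_1+\sin\phi\,\sigma_2,\ -\sin\phi\,\sigma_1+\cos\phi\,\sigma_2).$$
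The generator is unchanged. By Remark 3.2, condition $\mathcal N$ now holds, so the limit of the Milstein empirical measures charges $D_-$. The invariant distribution computed by the Milstein scheme is therefore not determined by the law of the diffusion.
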